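# The smallest scaling index of Gaussian-driven random fields via isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling index $\beta$ of a stationary planar random field measures how fast its excursion sets shrink as the threshold rises. The models tabulated by Campbell, Di Bernardino and Opitz have $\beta=0$ or $\beta=1/2$. We determine how far this catalogue extends among fields $X=g(V)$, where $V$ is a stationary $C^1$ Gaussian vector field and $g$ is any Borel function. The answer depends on an integer $m$, the *depth* of $V$. We assume that $m$ is finite, which holds whenever the correlations of $V$ decay. We prove that the least perimeter density of an excursion set of probability $a$ is asymptotic to $Ka\{2\ln(1/a)\}^{1/(2m)}$ as $a\to0$, where $K$ is the value of a variational problem in the plane. The attainable indices, defined through the perimeter, form exactly the interval $[1/(2m),\infty)$. The end point is attained by a smooth $g$ whose rescaled conditional excursion sets have a non-degenerate limit. The same exponent bounds the lower extremal range. For functions of a sufficiently smooth Gaussian field with a spectral density and of its derivatives up to order $n$, the smallest index is $1/(2n+2)$. We give an explicit field with $\beta=1/4$.

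## 1 Introduction

### 1.1 Background on the scaling index

How quickly extreme events become localised is a basic question in spatial risk assessment, and excursion sets give it a geometric form. For a stationary field $X$ on $\mathbb R^2$ with marginal $p$-quantile $u_p$, write
$$E_p^X=\{s:X(s)\ge u_p\},\qquad \ell_p=-\ln(1-p).$$
We only consider fields with $\mathbb P(X(0)\ge u_p)=1-p$ for $p$ close to $1$.

Perimeters are understood in the variational sense. For a bounded function $F$ on $S=(0,1)^2$, let
$$\mathrm{TV}(F)=\sup\Big\{\int_S F\operatorname{div}b:\ b\in C_c^1(S;\mathbb R^2),\ \|b\|\le1\Big\}.$$
The half-perimeter density is $C_1^*(E_p^X)=\frac12\mathbb E\,\mathrm{TV}(\mathbf 1_{E_p^X})$. When $X$ is $C^1$ and $u_p$ is almost surely a regular value, this is half the mean length of the level curve per unit area.

**Definition 1 (Scaling index and lower extremal range).** The field $X$ has *scaling index* $\beta$ if, for some $c_X\in(0,\infty)$,
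$$C_1^*(E_p^X)\sim c_X(1-p)\,\ell_p^{\beta},\qquad p\to1.\tag{1}$$
The *lower extremal range* $R^{(p)}$ is the distance from $0$ to the complement of $E_p^X$, conditionally on $0\in E^X_p$.

The range and the index go back to Cotsakis, Di Bernardino and Opitz (2024, 2025). Campbell, Di Bernardino and Opitz (2026) link (1) to the following scaling assumption, labelled (A1) in their paper.

**(S)** For some function $\sigma$, conditionally on $0\in E_p^X$, the set $\sigma(p)E_p^X$ and the closure of its complement converge jointly in distribution, in the Fell topology, to a non-degenerate random closed set and the closure of its complement.

They compute $\beta=1/2$ for Gaussian, chi-squared and Laplace fields, and $\beta=0$ for several threshold-stable fields. Their estimates for French rainfall lie between $0.88$ and $1.65$.

### 1.2 Gaussian-driven fields

Many of these models are functions of finitely many Gaussian fields. We ask which indices such a construction can produce, and how wide its high excursions can be.

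**(G0)** The field $V:\mathbb R^2\to\mathbb R^k$ is centred, stationary and Gaussian, with $C^1$ sample paths and $\operatorname{Var}V(0)=I_k$.

The normalisation is only a choice of coordinates. The components may be cross-correlated at non-zero lags, so they can include shifts, local averages and derivatives of a single field. We call $X=g(V)$, with $g$ Borel, *driven by* $V$.

Let $\gamma$ denote both the standard Gaussian measure on $\mathbb R^k$ and its density. For a Borel set $G\subset\mathbb R^k$, put
$$\mathcal P(G)=\mathbb E\,\mathrm{TV}(\mathbf 1_G\circ V),\qquad \mathcal I_V(a)=\inf\{\mathcal P(G):\gamma(G)=a\}.$$
Every field driven by $V$ satisfies $2C_1^*(E_p^X)\ge\mathcal I_V(1-p)$.

One case is classical. If $V$ consists of independent copies of one field, the Gaussian kinematic formula (Taylor, 2006) makes $\mathcal P$ a multiple of the Gaussian perimeter. Half-spaces are then optimal (Borell, 1975; Sudakov and Tsirelson, 1978), so $\beta\ge1/2$. For general $V$, the perimeter $\mathcal P$ is anisotropic and may be degenerate, and we shall see that $\beta\ge1/2$ can fail.

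Degenerate isoperimetric problems have been studied for other perimeters. Baudoin and Bonnefont (2012) obtain inequalities of Gaussian type under a subelliptic curvature condition. Garofalo and Tralli (2020) treat nonlocal perimeters for Kolmogorov operators, and Qiu (2025) finds extremisers up to constants for two sub-Riemannian measures. Recent work on vector-valued Gaussian extremes (Dębicki, Hashorva and Michna, 2025; Ievlev, Shashkov and Novikov, 2026) concerns prescribed exceedance events. To our knowledge, neither the order nor the constant of $\mathcal I_V$ was known for general $V$.

### 1.3 Structure of the paper

Section 2 states the results and gives examples, and Section 3 concludes. The Supplementary Material contains the proofs (Section A) and the calculations for the examples (Section B).

## 2 The range of the scaling index

### 2.1 The depth and the sharp lower bound

Gaussian regression gives
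$$\partial_iV(s)=A_iV(s)+\xi_i(s),\qquad A_i=\mathbb E[\partial_iV(0)V(0)^\top],\quad i=1,2.\tag{2}$$
The matrices $A_i$ are antisymmetric by stationarity. The pair $\xi=(\xi_1,\xi_2):=(\xi_1(0),\xi_2(0))$ is independent of $V(0)$.

**Definition 2 (Depth).** Let $D_0=\mathbb R^k$ and
$$D_{j+1}=\{v:\ \langle v,\xi_i\rangle=0\text{ a.s. and }A_iv\in D_j\text{ for }i=1,2\}.$$
The *depth* of $V$ is $m=\inf\{j:D_j=\{0\}\}$.

Thus $v\in D_j$ means that all derivatives of $\langle v,V\rangle$ up to order $j$ can be read off from $V$ at the same site. The spaces $D_j$ decrease, and they remain constant as soon as two consecutive ones agree.

**(G1)** The depth $m$ is finite.

**Proposition 1.** *Assume (G0). If $\mathbb E[V(s)V(0)^\top]\to0$ as $\|s\|\to\infty$, then $m\le k$. If $V$ has a spectral density, then $m(m+1)/2\le k$.*

Under (G1), $\mathbb R^k$ is the orthogonal sum of the non-zero spaces $L_j=D_j\cap D_{j+1}^\perp$, $0\le j<m$. Let $\Pi_j$ be the orthogonal projection onto $L_j$, write $w_j=\Pi_jw$, and set
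$$B_i=\sum_{j=1}^{m-1}\Pi_{j-1}A_i\Pi_j,\qquad w(h)=e^{h_1B_1+h_2B_2}w,\qquad \Xi_w(h)=\big(\langle w(h),\xi_i\rangle\big)_{i=1,2}.$$
The $B_i$ are nilpotent, and $\Xi_w$ is a Gaussian polynomial vector field on $\mathbb R^2$ of degree at most $m-1$.

**Definition 3 (Isoperimetric constant).** Let $\Sigma=\{w\in\mathbb R^k:|w_{m-1}|=1\}$. With $\varphi$ ranging over smooth, compactly supported probability densities on $\mathbb R^2$, define
$$\kappa(w)=\inf_\varphi\int_{\mathbb R^2}\mathbb E\,\|\nabla\varphi(h)+\varphi(h)\,\Xi_w(h)\|\,dh,\qquad K=\inf_{w\in\Sigma}\kappa(w).$$

**Theorem 1.** *Under (G0) and (G1), we have $0<K<\infty$ and*
$$\mathcal I_V(a)\sim K\,a\,\{2\ln(1/a)\}^{1/(2m)},\qquad a\to0.$$

Taking $a=1-p$ gives the following consequence.

**Corollary 1.** *Under (G0) and (G1), any field driven by $V$ that satisfies (1) has $\beta\ge1/(2m)$. If $\beta=1/(2m)$, then $c_X\ge c_V:=2^{1/(2m)-1}K$.*

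A large perimeter does not by itself force a small extremal range. The next result bounds the range directly, with no asymptotics and no regularity of $g$.

**Theorem 2.** *Under (G0) and (G1), there are $c,r_0>0$, depending only on $V$, with the following property. For every field $X$ driven by $V$ and every $p$ with $\mathbb P(X(0)\ge u_p)=1-p$,*
$$\mathbb P(R^{(p)}>r)\le\exp(-c\,\ell_p\,r^{2m}),\qquad 0<r\le r_0.$$
*In particular, if $\sigma(p)R^{(p)}$ converges in distribution to a variable that is not almost surely zero, then $\liminf_{p\to1}\sigma(p)\ell_p^{-1/(2m)}>0$.*

Neither the exponent nor the constant in Corollary 1 can be improved, and there is no further restriction on $\beta$.

**Theorem 3.** *Assume (G0) and (G1).*

*(i) For every $\varepsilon>0$ there is $g\in C^\infty(\mathbb R^k)$ such that $X=g(V)$ satisfies (1) with $\beta=1/(2m)$ and $c_X\le c_V+\varepsilon$. This field satisfies (S) with $\sigma(p)=\ell_p^{1/(2m)}$. Almost surely, the limit set is a neighbourhood of $0$ different from $\mathbb R^2$.*

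*(ii) For every $\beta>1/(2m)$ there is $g\in C^\infty(\mathbb R^k)$ such that $g(V)$ satisfies (1) with index $\beta$.*

**Remark 1.** Campbell et al. (2026) work under further regularity conditions, including one on the density of $R^{(p)}$. Our lower bounds need none of them. For the fields in Theorem 3 we prove (1) directly and do not assert those conditions. We assert (S) only in part (i).

### 2.2 Examples with finite depth

Let $W$ be a stationary standard Gaussian field with a spectral density. When $W$ is isotropic, $\lambda_2$ denotes its second spectral moment.

**Fields of depth one.** Here $B_i=0$ and $K=\min_{|w|=1}\mathbb E\|(\langle w,\xi_i\rangle)_i\|$. For independent copies of an isotropic $W$, this gives $c_V=\sqrt{\pi\lambda_2}/2$, the constant found by Campbell et al. (2026) for Gaussian and chi-squared fields. By Proposition 1, every $V$ with a spectral density and $k\le2$ has depth one.

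**A field and its gradient.** Let $W$ be isotropic and $C^2$ with $\lambda_2=1$, and put $H=\nabla^2W(0)+W(0)I_2$. Then $V=(W,\nabla W)$ has depth two, and
$$K=\inf_\varphi\int_{\mathbb R^2}\mathbb E\|\nabla\varphi(h)+\varphi(h)Hh\|\,dh.\tag{3}$$
The smallest index is attained by an explicit field.

**Proposition 2.** *For this $W$, the field*
$$X=W^2+\frac{\sqrt{1+W^2}}{1+\sqrt{1+W^2}}\,\|\nabla W\|^2$$
*satisfies (1) with $\beta=1/4$ and $c_X=2^{-5/4}\sqrt\pi\;\mathbb E\|e+He\|$, where $e=(1,0)^\top$.*

Intuitively, on the flank of a high peak the growth of $\|\nabla W\|^2$ cancels the leading decay of $W^2$. The weight, slightly below one, keeps exceedances close to the peaks, where this cancellation works.

**Higher derivatives.** If $W$ is $C^{n+1}$ and $V$ is the standardised vector of its derivatives of order at most $n$, then $m=n+1$. Every field driven by this $V$ is asymptotically independent at every non-zero lag. Taking $W$ smooth with finite range, we obtain smooth, finite-range, asymptotically independent fields with arbitrarily small positive index.

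| Driving field $V$ | $k$ | Depth $m$ | Attainable indices |
|---|---|---|---|
| Independent copies of $W$ | any | $1$ | $[1/2,\infty)$ |
| Any pair with a spectral density | $2$ | $1$ | $[1/2,\infty)$ |
| $W$ and $\nabla W$ | $3$ | $2$ | $[1/4,\infty)$ |
| Derivatives of $W$ up to order $n$ | $(n+1)(n+2)/2$ | $n+1$ | $[1/(2n+2),\infty)$ |

*Table 1: The exact range of the scaling index for several driving fields.*

By Proposition 1 and Corollary 1, any $k$ Gaussian inputs with a spectral density give
$$\beta\ge\frac1{\sqrt{8k+1}-1}.$$
The last row of Table 1 attains this bound for every triangular number $k$.

### 2.3 An example where (G1) fails

A scale mixture $\Lambda W$ is driven by $V=(N,W)$, where $N$ is a standard normal variable that is constant in space and $\Lambda$ is a function of $N$. This $V$ has infinite depth. Campbell et al. (2026) obtain $\beta=0$ when $\Lambda$ is regularly varying. Hence no positive lower bound holds without (G1).

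## 3 Conclusion

For fields driven by a Gaussian vector field of finite depth, one integer determines the whole range of the scaling index. The value $1/2$ is the minimum at depth one. Smaller values require greater depth, and the value $0$ is never reached. Values above $1/2$, such as those estimated for rainfall, are compatible with every such driving field.

Some questions remain open. We have no closed form for $K$ when $m\ge2$, even in (3). We also do not know whether a single smooth $g$ always attains $c_V$ exactly, or which sets are optimal at a fixed probability level.

## Supplementary Material

## A Proofs

Unless stated otherwise, $c,C>0$ depend only on $V$.

Several tools come from hypoelliptic analysis. The block decomposition and dilations are those used for Kolmogorov operators (Lanconelli and Polidoro, 1994), and $m-1$ is an analogue of the hypocoercivity index (Achleitner, Arnold and Carlen, 2023). The translation estimate in Lemma S.3 follows Hörmander (1967), and the nilpotent limit is in the spirit of Rothschild and Stein (1976). Ornstein–Uhlenbeck smoothing and hypercontractivity were used for isoperimetry by Ledoux (1994). The averaging in Lemma S.4 is the transference argument of Calderón (1968).

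### A.1 Algebraic preliminaries

Write $F_v=\langle v,V\rangle$. By (2),
$$\partial_iF_v=-F_{A_iv}+\langle v,\xi_i(\cdot)\rangle.\tag{S.1}$$

*Proof of Proposition 1.* A finite depth is at most $k$. If $m=\infty$, the $D_j$ stabilise at a non-zero space $D\subset D_1$ that is invariant under $A_1$. For $v\in D$, (S.1) gives $F_v((r,0))=F_{\exp(-rA_1)v}(0)$. As $\exp(-rA_1)$ is orthogonal, the covariance cannot tend to zero.

Now suppose that $V$ has a spectral density and that $0\ne v\in D_j$. The $(j+1)(j+2)/2$ derivatives of $F_v$ at $0$ of order at most $j$ lie in the span of the components of $V(0)$. They are linearly independent, because a non-zero polynomial cannot vanish on a set of positive Lebesgue measure. Hence $(j+1)(j+2)/2\le k$. ∎

From now on assume (G1). For $t>0$ define
$$\delta_t=\sum_{j=0}^{m-1}t^{j+1}\Pi_j,\qquad A_i(t)=\delta_t(tA_i)\delta_t^{-1}.$$
Let $\mathcal U_\tau$ be the family of products of at most $m-1$ of the rotations $e^{\tau A_1},e^{\tau A_2}$, including the identity.

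**Lemma S.1.**

*(a) $\xi_i(s)\in L_0$, $B_i\delta_t=t\delta_tB_i$, and $A_i(t)\to B_i$ as $t\to0$.*

*(b) $B_1B_2=B_2B_1$, and $\langle B_1v,\xi_2\rangle=\langle B_2v,\xi_1\rangle$ for $v\in L_1$.*

*(c) If $0\ne v\in L_j$, some $B_{i_1}\cdots B_{i_j}v$ is a non-zero element of $L_0$.*

*(d) $\kappa(w)\ge K|w_{m-1}|^{1/m}$ for all $w$.*

*(e) For some $\tau_0\in(0,1]$, we have $|\delta_\tau z|\le C\tau\max_{U\in\mathcal U_\tau}|\Pi_0Uz|$ for all $z$ and all $0<\tau\le\tau_0$.*

*Proof.* (a) The vector $\xi_i(s)$ is orthogonal to $D_1$, and $B_i$ maps $L_j$ into $L_{j-1}$. This gives the first two claims. Since $A_iD_{j+1}\subset D_j$ and $A_i$ is antisymmetric, $\Pi_lA_i\Pi_j=0$ for $|l-j|>1$. Thus $A_i(t)=\sum_{l,j} t^{1+l-j}\Pi_lA_i\Pi_j=B_i+O(t)$.

(b) For $v\in D_1$, (S.1) shows that $F_v$ is $C^2$ and that
$$\partial_2\partial_1F_v(0)=F_{A_2A_1v}(0)-\langle A_1v,\xi_2\rangle.$$
The left side is symmetric in the two indices, and $V(0)$ is independent of $\xi$. Hence $A_2A_1v=A_1A_2v$ and $\langle A_1v,\xi_2\rangle=\langle A_2v,\xi_1\rangle$. The second identity gives the claim on $L_1$. Projecting the first onto $L_{j-2}$, for $v\in L_j$ with $j\ge2$, gives commutativity.

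(c) If $v\in L_j$ with $j\ge1$ and $B_1v=B_2v=0$, then $A_1v,A_2v\in D_j$. So $v\in D_{j+1}$, which forces $v=0$. Now iterate.

(d) By (a), $\Xi_{\delta_\lambda w}(h)=\lambda\Xi_w(\lambda h)$. Rescaling $\varphi$ gives $\kappa(\delta_\lambda w)=\lambda\kappa(w)$, while $\delta_\lambda$ multiplies $w_{m-1}$ by $\lambda^m$.

(e) We first show that $w\mapsto(\Pi_0e^{B_{i_1}}\cdots e^{B_{i_j}}w)$, indexed by all words of length $j<m$, is injective. If $w\ne0$ lies in its kernel, let $j$ be the largest index with $w_j\neq0$. For every word of length $j$,
$$0=\Pi_0(e^{B_{i_1}}-I)\cdots(e^{B_{i_j}}-I)w=B_{i_1}\cdots B_{i_j}w_j,$$
contradicting (c). Since $\delta_\tau e^{\tau A_i}\delta_\tau^{-1}=e^{A_i(\tau)}\to e^{B_i}$, it follows that $|w|\le C\max_U|\Pi_0\delta_\tau U\delta_\tau^{-1}w|$ for small $\tau$. Take $w=\delta_\tau z$. ∎

### A.2 Smoothing and two a priori estimates

For $f\in C^1(\mathbb R^k)$, stationarity and (2) give
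$$J(f):=\mathbb E\,\mathrm{TV}(f\circ V)=\int\mathbb E\big\|\big(\langle\nabla f(z),A_iz+\xi_i\rangle\big)_i\big\|\,\gamma(dz).$$
Call $f$ *admissible* if it is smooth, takes values in $[0,1]$, has bounded gradient and is not identically zero.

**Lemma S.2.** *Let $G$ be Borel with $\gamma(G)>0$. Then $\mathbf 1_G$ is a limit in $L^1(\gamma)$ of admissible functions $f$ with $\int f\,d\gamma=\gamma(G)$ and $J(f)\le\mathcal P(G)$.*

*Proof.* Let $V'$ be an independent copy of the field $V$. For $0<\alpha<\pi/2$, put $f_\alpha(z)=\mathbb P(z\cos\alpha+V'(0)\sin\alpha\in G)$. This function is admissible, has integral $\gamma(G)$, and tends to $\mathbf 1_G$ in $L^1(\gamma)$ as $\alpha\to0$.

The field $V_\alpha=V\cos\alpha+V'\sin\alpha$ has the law of $V$, and $f_\alpha\circ V=\mathbb E[\mathbf 1_G\circ V_\alpha\mid V]$. Since TV is a supremum of linear functionals, $\mathrm{TV}(f_\alpha\circ V)\le\mathbb E[\mathrm{TV}(\mathbf 1_G\circ V_\alpha)\mid V]$. Take expectations. ∎

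**Lemma S.3.** *Let $f$ be admissible, $a=\int f\,d\gamma$ and $\theta=1+J(f)/a$. Let $\nu$ be the probability measure with density $\psi=f\gamma/a$.*

*(a) For $0<\varepsilon\le\tau_0$, we have $\nu(|\delta_{1/\theta}z|>C\varepsilon^{-m})\le C\varepsilon$.*

*(b) For every Borel set $G'$ and $0<\rho\le\tau_0^m$, we have $\nu(G')\le C\theta\rho^{1/m}+C\rho^{-k}\mathrm{Leb}(G')$.*

*Proof.* For a symmetric random vector $\zeta$ and a constant vector $b$, convexity gives
$$\mathbb E\|b+\zeta\|\ge\max(\|b\|,\mathbb E\|\zeta\|).\tag{S.2}$$
Also, $v\mapsto\mathbb E\|(\langle v,\xi_i\rangle)_i\|$ is a seminorm with kernel $D_1$. Therefore
$$\int|\langle\nabla f,A_iz\rangle|\,d\gamma\le J(f),\qquad\int|\Pi_0\nabla f|\,d\gamma\le CJ(f).$$
Rotations preserve $\gamma$, so the first inequality yields
$$\|\psi\circ U^{\pm1}-\psi\|_1\le m\tau\theta,\qquad U\in\mathcal U_\tau.\tag{S.3}$$
For a unit vector $e\in L_0$, Gaussian integration by parts gives
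$$\int\langle e,z\rangle\tanh\langle e,z\rangle\, f\,d\gamma\le\int|\partial_ef|\,d\gamma+a.$$
Since $|x|\le1+x\tanh x$ and $a\,\partial_e\psi=(\partial_ef-\langle e,z\rangle f)\gamma$, we obtain
$$\int|z_0|\,d\nu\le C\theta,\qquad\|\partial_e\psi\|_1\le C\theta.\tag{S.4}$$

(a) Take $\tau=\varepsilon/\theta$. By Markov's inequality, (S.3) and (S.4), $\nu(|\Pi_0Uz|>1/\tau)\le C\varepsilon$ for each $U\in\mathcal U_\tau$. Outside these finitely many events, Lemma S.1(e) gives $|\delta_\tau z|\le C$. Finally, $\delta_{1/\theta}=\delta_{1/\varepsilon}\delta_\tau$.

(b) The function $\Delta(v)=\|\psi(\cdot+v)-\psi\|_1$ is subadditive. For $e\in L_0$ and $U\in\mathcal U_\tau$, a change of variables gives
$$\Delta(U^{-1}e)\le\Delta(e)+2\|\psi\circ U^{-1}-\psi\|_1\le C\theta(|e|+\tau).$$
By Lemma S.1(e), the linear map $z\mapsto(\Pi_0Uz)_U$ has smallest singular value at least $c\tau^{m-1}$. Passing to its adjoint, every $v$ can be written as $\sum_UU^{-1}e_U$ with $e_U\in L_0$ and $|e_U|\le C\tau^{1-m}|v|$. For $|v|\le\rho$, the choice $\tau=\rho^{1/m}$ gives $\Delta(v)\le C\theta\rho^{1/m}$.

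The average of $\psi$ over balls of radius $\rho$ is therefore within $C\theta\rho^{1/m}$ of $\psi$ in $L^1$. It is also bounded by $C\rho^{-k}$, which proves (b). ∎

### A.3 The limiting functional

For a probability measure $\mu$ on $\mathbb R^k$, define an $\mathbb R^2$-valued distribution, depending on $\xi$, and its mean total mass:
$$\mathcal D\mu=\big(\operatorname{div}(\mu\,B_iw)+\langle w,\xi_i\rangle\mu\big)_{i=1,2},\qquad J_0(\mu)=\mathbb E\,|\mathcal D\mu|(\mathbb R^k)\in[0,\infty].$$
The total mass is infinite when $\mathcal D\mu$ is not a finite measure. Since $\operatorname{tr}B_i=0$, a smooth density satisfies $\mathcal D\psi=(\langle\nabla\psi,B_iw\rangle+\langle w,\xi_i\rangle\psi)_i$.

Let $d\omega$ be the surface measure on the cylinder $\Sigma$. The fields $B_iw$ are tangent to $\Sigma$, because $\Pi_{m-1}B_i=0$.

**Lemma S.4.**

*(a) If $\mu(|w_{m-1}|\ge1)=1$, then $J_0(\mu)\ge K$.*

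*(b) For every $\varepsilon'>0$ there is a non-negative $\Psi\in C_c^\infty(\mathbb R^k)$ with $\int_\Sigma\Psi\,d\omega=1$ and*
$$K_\Psi:=\int_\Sigma\mathbb E\|\mathcal D\Psi\|\,d\omega\le K+\varepsilon'.$$

*Proof.* Fix a smooth probability density $\eta$ supported in the unit ball. For $0<\varepsilon<1$, let $\eta_\varepsilon$ be the density of its image under $\delta_\varepsilon$. The coefficients of $\mathcal D$ are linear in $w$, so
$$\mathcal D(\mu*\eta_\varepsilon)=(\mathcal D\mu)*\eta_\varepsilon+\mu*\mathcal D\eta_\varepsilon.$$
Lemma S.1(a) gives the homogeneity relation
$$\mathcal D(\psi\circ\delta_\lambda)=\lambda^{-1}(\mathcal D\psi)\circ\delta_\lambda.\tag{S.5}$$
Hence $J_0(\eta_\varepsilon)=\varepsilon J_0(\eta)$, and
$$J_0(\mu*\eta_\varepsilon)\le J_0(\mu)+C\varepsilon.\tag{S.6}$$

(a) The smooth density $\psi=\mu*\eta_\varepsilon$ is supported where $|w_{m-1}|\ge1-\varepsilon^m\ge(1-\varepsilon)^m$. Choose a smooth, compactly supported probability density $\chi$ on $\mathbb R^2$ with $\int\|\nabla\chi\|\le\varepsilon$, and put $\varphi_w(h)=\chi(h)\psi(w(h))$. As the $B_i$ commute, $\partial_iw(h)=B_iw(h)$. Thus
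$$\nabla\varphi_w+\varphi_w\Xi_w=\chi(h)\,(\mathcal D\psi)(w(h))+\psi(w(h))\nabla\chi(h).$$
The component $w_{m-1}$ is constant along $h\mapsto w(h)$. Lemma S.1(d) therefore gives, for every $w$,
$$(1-\varepsilon)K\int\varphi_w\,dh\le\int\mathbb E\|\nabla\varphi_w+\varphi_w\Xi_w\|\,dh.$$
Integrate in $w$. Since $w\mapsto w(h)$ preserves Lebesgue measure, we get $(1-\varepsilon)K\le J_0(\psi)+\varepsilon$. Use (S.6) and let $\varepsilon\to0$.

(b) Choose $w\in\Sigma$ and $\varphi$ for which the integral in Definition 3 is at most $K+\varepsilon$. Let $\mu$ be the image of $\varphi\,dh$ under $h\mapsto w(h)$. Integration by parts in $h$ shows that $\mathcal D\mu$ is the image of $(\nabla\varphi+\varphi\Xi_w)\,dh$. Hence $J_0(\mu)\le K+\varepsilon$.

The density $\psi=\mu*\eta_\varepsilon$ is smooth and compactly supported, with $J_0(\psi)\le K+C\varepsilon$. Its support is covered by the cylinders $\delta_\lambda\Sigma$ with $\lambda\ge1-\varepsilon$. By Fubini's theorem, on one of these cylinders $\psi$ has positive integral, and $\mathbb E\|\mathcal D\psi\|$ has an integral at most $K+C\varepsilon$ times as large. Let $\Psi$ be the normalised version of $\psi\circ\delta_\lambda$. By (S.5), $K_\Psi\le(K+C\varepsilon)/(1-\varepsilon)$. ∎

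### A.4 The lower bound in Theorem 1

Consider a sequence of Borel sets $G$ with $a=\gamma(G)\to0$. Put $u=\{2\ln(1/a)\}^{1/2}$ and $t=u^{-1/m}$, and suppose that $t\mathcal P(G)/a\to L<\infty$. We show that
$$L\ge\max(K,c_0),\tag{S.7}$$
where $c_0>0$ depends only on $V$.

Choose $f$ as in Lemma S.2 with $\|f-\mathbf 1_G\|_{L^1(\gamma)}\le a^2$, and use the notation of Lemma S.3. Then $\limsup t\theta\le L$ and $\nu(G^c)\le a$.

*Step 1: little mass lies well inside radius $u$.* Fix $0<\varepsilon<1$ and let $G'=G\cap\{|z|\le(1-\varepsilon)u\}$. Since $a=e^{-u^2/2}$,
$$\mathrm{Leb}(G')\le Cae^{(1-\varepsilon)^2u^2/2}\le Ce^{-\varepsilon u^2/2}.$$
Apply Lemma S.3(b) with $\rho=u^{-2}$, so that $\theta\rho^{1/m}=\theta t^2\to0$. This gives
$$\nu(|z|\le(1-\varepsilon)u)\to0.\tag{S.8}$$

*Step 2: positivity.* By Lemma S.3(a), the inequalities $\theta^{-m}|z|\le|\delta_{1/\theta}z|\le C$ hold with $\nu$-probability at least $1/2$, for a suitable $C$. Together with (S.8), this gives $\theta^m\ge cu$ eventually. Hence $L\ge c_0$.

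*Step 3: the limiting measure.* Let $\mu_t$ be the law of $w=\delta_tz$ under $\nu$, with density $\psi_t$. Since $\delta_t=\delta_{t\theta}\delta_{1/\theta}$ and $t\theta$ is bounded, Lemma S.3(a) shows that these laws are tight. Pass to a subsequence with weak limit $\mu$. The vector $z/u=\sum_jt^{m-1-j}w_j$ then converges in law to $w_{m-1}$ under $\mu$. By (S.8), $\mu(|w_{m-1}|\ge1)=1$.

*Step 4: the limiting perimeter.* We have $\gamma\nabla f=a(\nabla\psi+z\psi)$ and $\langle z,A_iz\rangle=0$. Changing variables to $w$, and using $\xi_i\in L_0$, gives the exact identity
$$\frac{tJ(f)}a=\mathbb E\int\Big\|\big(\langle\nabla\psi_t,A_i(t)w+t^2\xi_i\rangle+\langle w,\xi_i\rangle\psi_t\big)_i\Big\|\,dw.$$
The fields $A_i(t)w+t^2\xi_i$ are divergence free and tend to $B_iw$ locally uniformly. For each value of $\xi$, the vector inside the norm therefore converges to $\mathcal D\mu$ in the sense of distributions. Lower semicontinuity of total mass and Fatou's lemma give $L\ge J_0(\mu)$. Lemma S.4(a) now proves (S.7).

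### A.5 The construction and the upper bound in Theorem 1

We first record a Rice formula for the variational perimeter. Let $\mathcal T_i$ denote differentiation in $z$ along $A_iz+\xi_i$.

**Lemma S.5.** *Let $Y:\mathbb R^k\to[-\infty,\infty)$ be continuous, and smooth without critical points on $\{Y>x_0\}$. Suppose that*
$$\Theta(x)=\int_{\{Y=x\}}\frac{\mathbb E\|(\mathcal T_iY)_i\|}{|\nabla Y|}\,\gamma\,d\mathcal H^{k-1}$$
*is finite and continuous for $x>x_0$. Let $I\subset(x_0,\infty)$ be a finite union of disjoint intervals whose finite end points $x_1,\dots,x_n$ are distinct and exceed $x_0$. Then $\mathcal P(\{Y\in I\})=\sum_l\Theta(x_l)$.*

*Proof.* Replace each jump of $\mathbf 1_I$ by a smooth monotone step of width $\varepsilon$, and compose with $Y$ to get $f_\varepsilon$. The coarea formula gives $J(f_\varepsilon)\to\sum_l\Theta(x_l)$. Lower semicontinuity of TV and Fatou's lemma give the upper bound.

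Conversely, approximate $G=\{Y\in I\}$ as in Lemma S.2. For each $\xi$, the functions $\gamma\,(\mathcal T_if)_i$ converge as distributions to the surface measure $\gamma\,(\mathcal T_i\mathbf 1_G)_i$, whose mean total mass is $\sum_l\Theta(x_l)$. Hence this sum is at most $\liminf J(f)\le\mathcal P(G)$. ∎

Take $\Psi$ from Lemma S.4(b). Constants in this construction may depend on $\Psi$. On $\{z_{m-1}\ne0\}$, put $r=|z|$ and $y=r^2/2$, and define $\omega\in\Sigma$ by
$$\omega_j=r^{-(j+1)/m}z_j\quad(j\le m-2),\qquad\omega_{m-1}=z_{m-1}/|z_{m-1}|.$$
For $\omega$ in a compact neighbourhood of $\Sigma\cap\operatorname{supp}\Psi$ and $y\ge y_0$ large, $(y,\omega)$ are smooth coordinates, and $|z_{m-1}|=r\{1+O(r^{-2/m})\}$.

Write $k_j=\dim L_j$. Polar coordinates in $L_{m-1}$ give $\gamma(dz)=e^{-y}b(y,\omega)\,dy\,d\omega$, where
$$b=(2\pi)^{-k/2}\,r^{\sum_{j\le m-2}(j+1)k_j/m}\,|z_{m-1}|^{k_{m-1}-2}\sim b_0y^q,\qquad y\to\infty,$$
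uniformly in $\omega$, for some $b_0>0$ and $q\in\mathbb R$.

Let $\zeta$ be a smooth step that rises from $0$ at $y_0$ to $1$ at $y_0+1$. Define
$$g(z)=\zeta(y)\,e^{y}\,\Psi(\omega),\tag{S.9}$$
with $g=0$ where $z_{m-1}=0$. For $y_0$ large, $g$ vanishes near that subspace, so $g\in C^\infty(\mathbb R^k)$.

Put $Y=\ln g$. For large $x$, the level set $\{Y=x\}$ is the graph $y=y_x(\omega):=x-\ln\Psi(\omega)$ over $\{\Psi>0\}$, and $\partial Y/\partial y=1$ there. The density $d$ of $Y(V(0))$ and the function $\Theta$ are therefore
$$d(x)=e^{-x}\int_{\{\Psi>0\}} b\,\Psi\,d\omega,\qquad\Theta(x)=e^{-x}\int_{\{\Psi>0\}} b\;\mathbb E\big\|\big(\Psi\,\mathcal T_iy+\mathcal T_i[\Psi(\omega)]\big)_i\big\|\,d\omega,$$
with integrands evaluated at $y=y_x(\omega)$.

Antisymmetry of $A_i$ gives $\mathcal T_iy=\langle z,\xi_i\rangle=r^{1/m}\langle\omega,\xi_i\rangle$. For $j\le m-2$, the block tridiagonal form of $A_i$ gives
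$$\mathcal T_i\omega_j=r^{-(j+1)/m}B_iz_{j+1}+O(1+|\xi|)=r^{1/m}B_i\omega_{j+1}+O(1+|\xi|).$$
Also $\mathcal T_i\omega_{m-1}=O(1+|\xi|)$. Consequently
$$\big(\Psi\,\mathcal T_iy+\mathcal T_i[\Psi(\omega)]\big)_i=r^{1/m}\mathcal D\Psi+O\big((1+|\xi|)|\nabla\Psi|\big).$$

As $x\to\infty$, we have $y_x/x\to1$ pointwise and $1/2\le y_x/x\le1+|\ln\Psi|$. Moreover $|\nabla\Psi|\le C\Psi^{1/2}$, since $\Psi$ is non-negative with bounded Hessian. Dominated convergence shows that $d$ and $\Theta$ are continuous for large $x$. With $\bar F(x)=\gamma(Y\ge x)$, it also gives
$$d(x)\sim\bar F(x)\sim b_0x^qe^{-x},\qquad\frac{\Theta(x)}{(2x)^{1/(2m)}\bar F(x)}\to K_\Psi.\tag{S.10}$$

*End of the proof of Theorem 1.* Clearly $K<\infty$. Every small $a$ equals $\bar F(x)$ for some $x\sim\ln(1/a)$. By Lemma S.5 and (S.10),
$$\limsup_{a\to0}\frac{\mathcal I_V(a)}{a\{2\ln(1/a)\}^{1/(2m)}}\le K_\Psi\le K+\varepsilon'.$$
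Let $\varepsilon'\to0$. By (S.7), the corresponding lower limit is at least $\max(K,c_0)$. Hence the limit is $K$, and $K\ge c_0>0$. ∎

### A.6 Proof of Theorem 2

We use the following case of Theorem 1(i) of Chen, Dafnis and Paouris (2015). If $Z_1,\dots,Z_N$ are jointly Gaussian standard vectors in $\mathbb R^k$ whose joint covariance matrix is at most $\lambda I_{Nk}$, then for every Borel set $G$,
$$\mathbb P(Z_1\in G,\dots,Z_N\in G)\le\gamma(G)^{N/\lambda}.\tag{S.11}$$

Let $\tilde V$ and $\tilde\xi_i$ be the residuals of the fields $V$ and $\xi_i$ after regression on $V(0)$. The field $Z^\tau(h)=\delta_\tau^{-1}\tilde V(\tau h)$ satisfies
$$\partial_iZ^\tau=-A_i(\tau)^\top Z^\tau+\tilde\xi_i(\tau h),\qquad Z^\tau(0)=0.$$
Write $B_h=h_1B_1+h_2B_2$ and $\xi_h=h_1\xi_1+h_2\xi_2$. Solving along rays shows that $Z^\tau(h)\to Z(h)$ in $L^2$ as $\tau\to0$, where
$$\langle w,Z(h)\rangle=\int_0^1\langle e^{-\rho B_h}w,\xi_h\rangle\,d\rho=\sum_{j=0}^{m-1}\frac{(-1)^j}{(j+1)!}\langle B_h^jw_j,\xi_h\rangle.$$

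Suppose that this polynomial in $h$ is almost surely zero. By Lemma S.1(b), the variables $\langle B_{i_1}\cdots B_{i_j}w_j,\xi_l\rangle$ are symmetric in $(i_1,\dots,i_j,l)$, so they all vanish. Then $B_{i_1}\cdots B_{i_j}w_j\in L_0\cap D_1=\{0\}$, and Lemma S.1(c) gives $w=0$.

Let $\mathbb G=\{0,\dots,m\}^2$ and $N=(m+1)^2$. For $h'\in\mathbb G$, a polynomial of degree at most $m$ that vanishes on $h'-\mathbb G$ is zero. The quadratic form $w\mapsto\sum_{h\in\mathbb G}\operatorname{Var}\langle w,Z(h'-h)\rangle$ is thus positive definite. For small $\tau$, it follows that
$$\sum_{h\in\mathbb G}\operatorname{Var}\big(F_v(\tau h')\mid V(\tau h)\big)=\sum_{h\in\mathbb G}\operatorname{Var}\langle\delta_\tau v,Z^\tau(h'-h)\rangle\ge c\tau^{2m}|v|^2.$$

Given vectors $(v_h)_{h\in\mathbb G}$, put $\Phi_h=F_{v_h}(\tau h)$ and choose $h'$ to maximise $|v_h|$. Then
$$N\sum_h|v_h|^2-\operatorname{Var}\sum_h\Phi_h=\frac12\sum_{h,h''}\operatorname{Var}(\Phi_{h''}-\Phi_h)\ge\sum_h\operatorname{Var}\big(\Phi_{h'}\mid V(\tau h)\big)\ge\frac{c\tau^{2m}}N\sum_h|v_h|^2.$$
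So (S.11) applies to $(V(\tau h))_{h\in\mathbb G}$ with $\lambda=N-c\tau^{2m}/N$.

Take $G=\{g\ge u_p\}$, where $X=g(V)$, and $\tau=r/(2m)$. The grid $\tau\mathbb G$ contains $0$ and lies within distance $r$ of it. Therefore
$$\mathbb P(R^{(p)}>r)\le(1-p)^{N/\lambda-1}\le(1-p)^{c'r^{2m}}.$$
Thus $\ell_p^{1/(2m)}R^{(p)}$ is bounded in probability as $p\to1$, which gives the last assertion. ∎

### A.7 Proof of Theorem 3

*Part (i).* Take $g$ from (S.9) and put $x=\ln u_p$, so that $x\sim\ell_p$. Lemma S.5 and (S.10) give (1) with $\beta=1/(2m)$ and $c_X=2^{1/(2m)-1}K_\Psi$. Here $K_\Psi\ge K>0$ by Theorem 1.

It remains to prove (S). Put $t=(2x)^{-1/(2m)}$ and condition on $X(0)\ge u_p$. By the formula for $\gamma$ in the coordinates $(y,\omega)$, and Scheffé's lemma, the pair $(Y-x,\omega)$ evaluated at $V(0)$ converges in law to $(\mathcal E,\omega)$. Here $\mathcal E$ is standard exponential, and $\omega$ is independent of it with density $\Psi$ on $\Sigma$. Jointly, $\delta_tV(0)\to\omega$.

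Write $\xi_i(s)=M_i(s)V(0)+\tilde\xi_i(s)$, where $M_i(s)=\mathbb E[\xi_i(0)V(-s)^\top]$. The conditioning does not affect $\tilde\xi_i$. Put $\Gamma_{ij}(s)=\mathbb E[\xi_i(0)\xi_j(-s)^\top]$, and note that $\Gamma_{ij}=\Gamma_{ij}\Pi_0$. By (2), $M_i^t(h)=M_i(th)\delta_t^{-1}$ satisfies
$$\partial_jM_i^t=M_i^tA_j(t)-\Gamma_{ij}(th),\qquad M_i^t(0)=0.$$
Along rays this is a linear differential equation with convergent coefficients, so $M_i^t$ tends locally uniformly to a limit $M_i^0$. Hence $\xi_i(th)\to M_i^0(h)\omega+\xi_i$. This limit and the following ones hold jointly in law, locally uniformly in $h$.

The field $w^t(h)=\delta_tV(th)$ satisfies
$$\partial_iw^t=A_i(t)w^t+t^2\xi_i(th),\qquad\partial_i\big[\tfrac12|V(th)|^2\big]=\langle w^t(h),\xi_i(th)\rangle.$$
Therefore $w^t(h)\to\omega(h)$. Also $\frac12|V(th)|^2-\frac12|V(0)|^2$ tends to a continuous field $Q(h)$, determined by $(\omega,\xi)$, with $Q(0)=0$. By (S.9),
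$$X(th)/u_p\to e^{\mathcal E}X^\circ(h),\qquad X^\circ(h)=e^{Q(h)}\,\Psi(\omega(h))/\Psi(\omega).$$

A continuous function on $\mathbb R^2$ has only countably many local extreme values, and $\mathcal E$ is independent of $X^\circ$. So $e^{-\mathcal E}$ is almost surely not such a value of $X^\circ$. At such a level, locally uniform convergence implies Fell convergence of the superlevel sets and of the closures of their complements. Since $t\ell_p^{1/(2m)}$ has a positive limit, the convergence in (S) follows.

The limit is a dilate of $\{X^\circ\ge e^{-\mathcal E}\}$. It is a neighbourhood of $0$, because $X^\circ(0)=1$. It differs from $\mathbb R^2$ almost surely, because the rescaled ranges are bounded in probability by Theorem 2.

*Part (ii).* Let $\alpha=\beta-1/(2m)>0$ and $T(v)=v+\sin(v^{1+\alpha})$. With $Y$ as in Section A.5, define $\hat g=\hat\zeta(Y)T(Y)$. Here $\hat\zeta$ is a smooth step from $0$ to $1$ placed at a large positive level, and $\hat g=0$ below that level. Then $\hat g$ is smooth.

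For large $x$, the function $T-x$ changes sign at finitely many points $x_1,\dots,x_n\in[x-1,x+1]$. By Lemma S.5, $\mathcal P(\{\hat g\ge x\})=\sum_l\Theta(x_l)$.

Split $[x-1,x+1]$ at the extrema of the sine. The resulting half-periods have length asymptotic to $\pi/\{(1+\alpha)x^\alpha\}$. As a function of the phase $v^{1+\alpha}$, the term $v-x$ has first and second derivatives tending to zero. By Rolle's theorem, each half-period thus contains a bounded number of the $x_l$.

For fixed $\varepsilon>0$ and large $x$, a half-period inside $\{|v-x|\le1-\varepsilon\}$ contains exactly one. Indeed, $T-x$ has opposite signs at its ends, and at every zero $T'$ has the sign of the cosine.

By (S.10), both $\Theta(x+v)/\Theta(x)$ and $d(x+v)/\bar F(x)$ tend to $e^{-v}$ locally uniformly. Summing over half-periods gives
$$\mathcal P(\{\hat g\ge x\})\sim\frac{(1+\alpha)x^\alpha}{\pi}\,\Theta(x)\int_{-1}^1e^{-v}dv,\qquad\gamma(\hat g\ge x)\sim\frac{\bar F(x)}{2\pi}\int_0^{2\pi}e^{\sin\vartheta}d\vartheta.$$
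The second quantity is continuous for large $x$, and minus its logarithm is asymptotic to $x$. The ratio of the two is asymptotic to a positive multiple of $x^{\beta}$. This is (1). ∎

## B Detailed calculations for Section 2.2

**Depth one.** The field $\Xi_w$ is constant in $h$. By (S.2), $\kappa(w)\ge\mathbb E\|\Xi_w\|$, and dilating $\varphi$ gives equality. For independent isotropic copies, $A_i=0$ and $\Xi_w\sim\mathcal N(0,\lambda_2I_2)$ when $|w|=1$. Hence $K=\sqrt{\pi\lambda_2/2}$.

**Derivatives up to order $n$.** The fields $F_v$ are the fields $P(\partial)W$ with $\deg P\le n$. Since $W$ has a spectral density, its derivatives at a point are linearly independent. Thus $D_j$ corresponds to $\deg P\le n-j$, and $m=n+1$.

For $s\ne0$, the analytic function $P_1(\mathrm i\lambda)+P_2(\mathrm i\lambda)e^{\mathrm i\langle\lambda,s\rangle}$ vanishes on a set of positive measure only if both polynomials are zero. So $(V(0),V(s))$ is non-degenerate, and its covariance is at most $(1+\varrho)I$ for some $\varrho<1$. By (S.11),
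$$\mathbb P\big(X(s)\ge u_p\mid X(0)\ge u_p\big)\le(1-p)^{(1-\varrho)/(1+\varrho)}\to0.$$

**The constant (3).** For $V=(W,\nabla W)$, the space $L_1$ is the first coordinate axis. The matrix $H$ is independent of $V(0)$, and $\xi_i=(0,He_i)$, where $e_1,e_2$ is the standard basis of $\mathbb R^2$. For $w=(\pm1,v)$, we find $w(h)=(\pm1,v\mp h)$ and $\Xi_w(h)=H(v\mp h)$. Translating $\varphi$, and using that $H$ and $-H$ have the same law, gives (3).

**Proof of Proposition 2.** Put $b(w)=\sqrt{1+w^2}$, $q=b/(1+b)$ and $\phi_x(w)=(x-w^2)/(2b(w))$. The variable $\|\nabla W(0)\|^2/2$ is standard exponential and independent of $W(0)$. Since $1/q=1+1/b$,
$$\mathbb P(X(0)\ge x)=\mathbb P(W(0)^2\ge x)+\frac{e^{-x/2}}{\sqrt{2\pi}}\int_{-\sqrt x}^{\sqrt x}e^{-\phi_x(w)}dw.$$

On $\{X(0)=x,\ W(0)=w\}$, we have $\|\nabla W(0)\|^2=\rho^2:=(x-w^2)/q$ and
$$\nabla X(0)=2q\,(\vartheta I_2+H)\nabla W(0),\qquad\vartheta=\frac wb+\frac{q'\rho^2}{2q}.$$
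The function of $V$ that defines $X$ has compact regular level sets at positive levels, so Lemma S.5 applies. With isotropy, it gives the perimeter density
$$\Theta(x)=\frac{e^{-x/2}}{\sqrt{2\pi}}\int_{-\sqrt x}^{\sqrt x}e^{-\phi_x(w)}\,\rho\;\mathbb E\|\vartheta e+He\|\,dw.$$

Substitute $|w|=\sqrt x-v$. For fixed $v$, as $x\to\infty$,
$$\phi_x\to v,\qquad x^{-1/4}\rho\to\sqrt{2v},\qquad\vartheta\to\pm1.$$
For $x\ge1$ we also have $\phi_x\ge v/2$, $x^{-1/4}\rho\le2\sqrt v$ and $|\vartheta|\le C(1+\phi_x)$. Dominated convergence gives $\mathbb P(X(0)\ge x)\sim2e^{-x/2}/\sqrt{2\pi}$ and
$$\frac{\Theta(x)}{\mathbb P(X(0)\ge x)}\sim x^{1/4}\,\mathbb E\|e+He\|\int_0^\infty\sqrt{2v}\,\exp(-v)\,dv=\sqrt{\pi/2}\;x^{1/4}\,\mathbb E\|e+He\|.$$
Finally, $u_p\sim2\ell_p$ and $C_1^*(E_p^X)=\Theta(u_p)/2$. ∎
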